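\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\w}{\omega}

\begin{document}

\title{Optimal extinction times in a dynamic model of congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chang-Lara and Zapeta-Tzul proved that solutions of the dynamic Beckmann equations on a graph vanish after at most $M/m$ times a diameter, where $m$ and $M$ bound the edge costs. We replace $M$ by a function of the flow on the edge. For a class of functions that includes all powers and all concave functions, we determine exactly which extinction times can occur. Constant functions give back the known estimate, while growth of order $\beta$ lowers $M/m$ to $(M/m)^{1/(1+\beta)}$, with an optimal constant. The same exponent holds for all Wardrop equilibria of monotone non-local costs, with or without a potential. When every loop is congested the rate drops to a smaller power, a logarithm, or an iterated logarithm. Examples show that all these rates are attained.
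\end{abstract}
\subjclass{90B20, 49K99}
\keywords{Wardrop equilibria, Beckmann problem, extinction time}

\maketitle

\section{Introduction}

We study how long a population needs to complete a transport on a congested graph. In the model of Chang-Lara and Zapeta-Tzul \cite{CZ}, the agents start from a distribution $\mu$, cross one edge in each unit of time, and leave the graph with a distribution $\nu$. At step $t$, an edge $e$ costs $g_e(j,t)$, where $j$ is the edge flow at that step. The last step at which the flow is non-zero is the \textit{extinction time} $T_0$. It marks the free boundary of the problem in the time direction.

The main estimate for this model is \cite[Theorem 4.9]{CZ}. If the cost comes from a potential and $0<m\leq g_e\leq M$, then, for all sufficiently large horizons, the solutions of the dynamic Beckmann equations satisfy
\begin{equation}\label{eq:CZ}
T_0\leq \frac Mm R_0.
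\end{equation}
Here $R_0$ is the largest graph distance from the support of $\mu$ to the support of $\nu$. This estimate allows a road to stay fully congested during the whole evolution. However, a congested road toward a target carries mass, and there is only one unit of mass to spend. Our aim is to turn this observation into optimal bounds.

The first result, Theorem \ref{thm:exact}, concerns costs such that $m\leq g_e(j,t)\leq m+\sigma(j_e)$. When $\sigma$ is concave or a power, it gives a necessary and sufficient condition for an integer to be the extinction time of a solution on some graph. Besides $R_0$, the geometry enters through two numbers: a bound $R$ for the distance from a node to a target, and a bound $\kappa\leq R$ for the delay caused by one wrong step. The choice $\sigma\equiv M-m$ gives \eqref{eq:CZ}. The choice $\sigma(s)=\Lambda s^\beta$, for which \eqref{eq:CZ} reads $T_0\leq R_0+R_0\Lambda/m$, gives
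\begin{equation}\label{eq:X}
T_0<R_0+X,\qquad X:=\left(\Big(1+\frac1\beta\Big)^{\beta}\frac{Q\Lambda}{m}\right)^{\frac1{1+\beta}},\qquad Q:=\max_{r\in\{1,\ldots,\kappa\}}r^\beta(R+1-r).
\end{equation}
When $R_0=R$, this is optimal up to an additive error of $2\kappa$. For instance, with $\beta=1$ on any undirected graph, $T_0<R_0+2\sqrt{R\Lambda/m}$. For an arbitrary $\sigma$ we obtain a bound that is optimal up to a universal factor. These results are proved in Section \ref{sec:local}. They require no potential, and they do not depend on the number of nodes or on the horizon.

Section \ref{sec:nonlocal} treats non-local interactions by a different method. It applies to all Wardrop equilibria, including those with a prescribed transport plan. Theorem \ref{thm:nonlocal} gives the exponent $1/(1+\beta)$ for monotone costs, and in particular for convex potentials, although we do not find the best constant in this setting. Theorem \ref{thm:loops} takes into account that waiting may also produce congestion. If every loop has an edge whose cost is at least $m+bj_e^\alpha$, then the rate $1/m$ in \eqref{eq:CZ} improves, as $m\to0$, to
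\begin{equation}\label{eq:Theta}
\Theta(m):=\begin{cases}
m^{-\frac{\alpha-\beta}{\alpha(1+\beta)}}&\text{if }\alpha>\beta,\\
\log(1/m)&\text{if }\alpha=\beta,\\
\log\log(1/m)&\text{if }\alpha<\beta.
\end{cases}
\end{equation}
As an illustration, take the quartic costs that are customary in traffic assignment and a total demand $V$. Then \eqref{eq:CZ} gives $T_0=O(V^4)$. We obtain $O(V^{4/5})$ on every graph, and $O(\log V)$ if no loop is free of congestion.

Section \ref{sec:examples} contains examples. A single road attains the three rates in \eqref{eq:Theta}. A non-convex quadratic potential on three nodes has a solution with $T_0=1/(2m)$, so some hypothesis on the non-local interactions is necessary.

\subsection{Related work}

We know of no general bound for this model other than \eqref{eq:CZ}. Its proof compares a used path with one path having the fewest edges. We start from that idea and make the comparison at many times simultaneously. The single road with a quadratic potential is solved explicitly in \cite[Section 5.1]{CZ}. There the logarithmic rate is computed, and the square root can be read from the formulas. A similar balance between waiting and flow congestion on one road appears in the departure time models of Henderson \cite{H} and Chu \cite{Chu}. The additional difficulty on a general graph is that the same agents may congest many edges at many different times.

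The proof in Section \ref{sec:local} is a length--area argument, in the spirit of Duffin's extremal length \cite{D}. The iteration in Section \ref{sec:nonlocal} is a discrete form of the energy method for free boundaries \cite{ADS}. Our structural condition \eqref{eq:control} is modelled on the inequalities used to bound the price of anarchy, see \cite{CSS}.

Related questions have been studied for other dynamics. In fluid queueing networks, Graf and Harks \cite{GH} bound the termination time of single-sink instantaneous equilibria, and Cominetti, Correa, and Olver \cite{CCO} bound the time needed to reach a steady state. Mazanti \cite{Ma} studies the large time behavior of optimal-exit mean field games. In those models congestion slows the agents down, whereas here it changes their costs.

\section{Preliminaries}

\subsection{The dynamic problem}

Let $G=(N,E)$ be a finite directed graph, with edges $e=(e^-,e^+)\in N\times N$. A loop is a closed path with at least one edge. Let $\mu$ and $\nu$ be probability distributions on $N$.

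Given a horizon $T$, the extended graph has nodes $N\times\{0,\ldots,T,\Omega\}$ and two kinds of edges. The \textit{moving edges} are $(e,t):=((e^-,t-1),(e^+,t))$, for $e\in E$ and $1\leq t\leq T$. The \textit{exit edges} are $((x,t),(x,\Omega))$, for $x\in N$ and $0\leq t\leq T$.

A cost is a function $g\colon[0,1]^E\times\mathbb Z_{\geq1}\to\R^E$. We always assume that
\[
\eta_e(j,t):=g_e(j,t)-m\geq0
\]
for a given constant $m>0$, and we call $\eta$ the \textit{excess cost}.

A \textit{route} is a path $\w=(x_0,\ldots,x_\tau)$ in $G$ of duration $\tau\leq T$. We identify it with the path $((x_0,0),\ldots,(x_\tau,\tau),(x_\tau,\Omega))$. A \textit{profile} is a probability $q$ on routes under which the initial and final nodes have laws $\mu$ and $\nu$. A route is \textit{used} if $q(\w)>0$. The flow $i=i[q]$ assigns to each edge of the extended graph the probability of the routes that contain it. We write $i(t):=i(\cdot,t)\in[0,1]^E$. The flow defines a metric $\xi$, which vanishes on exit edges and is given on moving edges by
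\[
\xi(e,t):=m+\eta(e,t),\qquad \eta(e,t):=\eta_e(i(t),t).
\]

\begin{definition}[Equilibrium and extinction time]
A profile is a Wardrop equilibrium if every used route is a geodesic of $\xi$ in the extended graph. Its extinction time $T_0$ is the largest duration of a used route. Equivalently, $T_0$ is the last $t$ with $i(t)\neq0$, or zero if there is none.
\end{definition}

Let $Du(e):=u(e^+)-u(e^-)$, and let $\operatorname{div}i$ be the outgoing flow minus the incoming flow. The \textit{dynamic Beckmann equations} of \cite{CZ} are
\begin{equation}\label{eq:B}
\min\{i,\xi-Du\}=0,\qquad \operatorname{div}i=\iota_0[\mu]-\iota_\Omega[\nu].
\end{equation}
They are posed on the extended graph, and $\iota_0[\mu]$ and $\iota_\Omega[\nu]$ are the copies of $\mu$ and $\nu$ on $N\times\{0\}$ and $N\times\{\Omega\}$. The following relation between the two notions is standard.

\begin{lemma}\label{lem:equiv}
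Every solution of \eqref{eq:B} is the flow of a Wardrop equilibrium. If $\nu$ is a Dirac mass, then the flow of every Wardrop equilibrium solves \eqref{eq:B} for some $u$.
\end{lemma}

\begin{proof}
The extended graph is acyclic. Hence a non-negative flow with the given divergence decomposes into routes, that is, $i=i[q]$. The length of any route is at least the increment of $u$ between its end points, with equality for used routes. Thus used routes are geodesics.

Conversely, let $\nu$ be concentrated at $y$. Let $-u$ be the $\xi$-distance to $(y,\Omega)$, truncated at a level larger than all its finite values. Then $Du\leq\xi$, with equality along every geodesic that ends at $(y,\Omega)$.
\end{proof}

\begin{remark}
In \cite{CZ} there are no exit edges at time zero. This makes no difference when $\mu$ and $\nu$ have disjoint supports. Indeed, \eqref{eq:B} holds on the additional edges after raising $u(x,0)$ where $\mu(x)=0$ and lowering $u(x,\Omega)$ where $\nu(x)=0$.

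When the supports meet, the convention of \cite{CZ} forces a first step, and \eqref{eq:CZ} needs an adjustment, as one sees when $\mu=\nu$ is a Dirac mass. Deleting the layer $t=0$ turns a solution or an equilibrium for that convention into one for ours, with a new initial distribution. All the upper bounds below then hold for $T_0-1$, with $R_0=R$.
\end{remark}

\subsection{The geometric parameters}

Let $d(x,y)\in[0,\infty]$ be the least number of edges in a path from $x$ to $y$. A \textit{target} is a node $y$ with $\nu(y)>0$. We fix positive integers $R_0\leq R$ and $\kappa\leq R$ such that, for every target $y$ and all nodes $x,x'$ from which $y$ can be reached,
\begin{equation}\label{eq:geom}
\begin{cases}
d(x,y)\leq R,\\
d(x,y)\leq R_0&\text{if }\mu(x)>0,\\
1+d(x',y)-d(x,y)\leq\kappa&\text{if }(x,x')\in E\text{ and }x\neq y.
\end{cases}
\end{equation}
The value $\kappa=R$ is always admissible. On an undirected graph one can take $\kappa=\min\{2,R\}$.

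We say that $e\in E$ is a \textit{forward edge} if $d(e^-,y)=1+d(e^+,y)<\infty$ for some target $y$. The set of forward edges is denoted by $E^*$. Upper bounds for the cost will be needed only on $E^*$.

\subsection{Shortcuts}

Let $\w=(x_0,\ldots,x_\tau)$ be a used route of a Wardrop equilibrium, and let $y=x_\tau$. The earliest possible arrival times at $y$ are
\[
A(x,t):=t+d(x,y),\qquad A_t:=A(x_t,t).
\]
A \textit{shortcut} of $\w$ at time $t$ is a path from $(x_t,t)$ to $(y,A_t)$ in the extended graph. It follows a shortest path of $G$, so it consists of at most $R$ copies of forward edges.

\begin{lemma}\label{lem:short}
The function $A$ is non-decreasing along every moving edge and constant on each shortcut of $\w$. Moreover, $A_0\leq R_0$, $A_\tau=\tau$, and for $0\leq t<\tau$
\[
t<A_t\leq t+R,\qquad 0\leq A_{t+1}-A_t\leq\kappa.
\]
In particular, $\w$ has a shortcut at each time $t<\tau$, and shortcuts of $\w$ with different arrival times are disjoint.
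\end{lemma}

\begin{proof}
The first claim holds because $d(e^-,y)\leq1+d(e^+,y)$, with equality along shortest paths to $y$. Since $m>0$ and $\w$ is a geodesic, we have $x_t\neq y$ for $t<\tau$. The inequalities now follow from \eqref{eq:geom}. Finally, $A_t\leq\tau\leq T$, so the shortcuts fit within the horizon.
\end{proof}

\section{The optimal extinction time}\label{sec:local}

From now on $\sigma\colon[0,1]\to[0,\infty)$ is continuous and non-decreasing. We let
\[
\sigma^{-1}(\lambda):=\min\{s\in[0,1]\ |\ \sigma(s)\geq\lambda\},
\]
with the value $+\infty$ if $\lambda>\sigma(1)$. In this section we assume that
\begin{equation}\label{eq:local}
\eta_e(j,t)\leq\sigma(j_e)\qquad\text{for all }e\in E^*,\ j\in[0,1]^E,\ t\geq1.
\end{equation}
Every cost considered in \cite[Theorem 4.9]{CZ} satisfies this with $\sigma\equiv M-m$.

The next definition records the departure and arrival times of the shortcuts that an agent declines to take.

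\begin{definition}[Schedule]
A schedule of duration $\tau$ consists of integers $K\geq0$, $0\leq t_1<\dots<t_K$, and $a_1<\dots<a_{K+1}=\tau$, such that $a_1\leq R_0$ and
\[
t_k<a_k,\qquad a_{k+1}\leq\min\{a_k+\kappa,\ t_k+1+R\}\qquad\text{for }1\leq k\leq K.
\]
Its slopes are the numbers
\[
\lambda_k:=m\,\frac{\tau-a_k}{a_k-t_k},\qquad 1\leq k\leq K.
\]
\end{definition}

\begin{theorem}\label{thm:exact}
Fix $m,R_0,R,\kappa$, and $\sigma$, and assume that $\lambda\mapsto\lambda\sigma^{-1}(\lambda)$ is convex on $[0,\infty)$. For an integer $\tau\geq1$, the following are equivalent:
\begin{enumerate}
\item For some $G,\mu,\nu,g$ satisfying \eqref{eq:geom} and \eqref{eq:local}, and some horizon, there is a solution of \eqref{eq:B} with $T_0=\tau$.
\item There is a schedule of duration $\tau$ such that
\begin{equation}\label{eq:budget}
\sum_{k=1}^K\sigma^{-1}(\lambda_k)<1.
\end{equation}
\item Statement $(1)$ holds for every horizon $T\geq\tau$, with Dirac masses $\mu$ and $\nu$, and with a local, time independent cost that has a convex potential.
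\end{enumerate}
The implication $(2)\Rightarrow(3)$ does not require the convexity assumption.
\end{theorem}

The convexity assumption holds for $\sigma(s)=\Lambda s^\beta$ with any $\Lambda,\beta>0$. It also holds for every concave $\sigma$, since then $\sigma^{-1}$ is non-negative, non-decreasing, and convex.

The main step is the following lemma, whose proof is given in Section \ref{sec:level}.

\begin{lemma}[Level set inequality]\label{lem:level}
Assume \eqref{eq:local}. Let $\phi\colon(0,\infty)\to[0,\infty]$ satisfy $\phi\leq\sigma^{-1}$, and suppose that $\Phi(\lambda):=\lambda\phi(\lambda)$, extended by $\Phi(0):=0$, is convex. Then for every solution of \eqref{eq:B} there is a schedule of duration $T_0$ such that
\[
\sum_{k=1}^K\phi(\lambda_k)<1.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Lemma \ref{lem:level} with $\phi=\sigma^{-1}$ gives $(1)\Rightarrow(2)$, and $(3)\Rightarrow(1)$ is trivial.

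Assume $(2)$. We build a graph in the shape of a comb. Its spine is a directed path $x_0,\ldots,x_\tau=y$. For $1\leq k\leq K$, its $k$-th tooth is a directed path from $x_{t_k}$ to $y$, with $a_k-t_k$ edges and new interior nodes. Since $t_k+1\leq a_k<\tau$, no tooth shares an edge with the spine. Let $\mu$ and $\nu$ be concentrated at $x_0$ and $y$.

Let us check \eqref{eq:geom}. Put $t_{K+1}:=\tau$. Then $d(x_t,y)=a_k-t$, where $k$ is the first index with $t_k\geq t$. This is at most $R_0$ if $k=1$, and at most $a_k-t_{k-1}-1\leq R$ otherwise. The interior nodes of a tooth are closer to $y$ than its base. The quantity $1+d(e^+,y)-d(e^-,y)$ equals $a_{k+1}-a_k\leq\kappa$ on the edge $(x_{t_k},x_{t_k+1})$, for $k\leq K$, and vanishes on all other edges.

Set $g_e=m$ on the spine and $g_e(j)=m+\sigma(j_e)$ on the teeth. This cost satisfies \eqref{eq:local}, and it has a convex potential because $\sigma$ is non-decreasing. Send the mass $f_k:=\sigma^{-1}(\lambda_k)$ through the $k$-th tooth, and send the rest along the whole spine. The latter mass is positive by \eqref{eq:budget}, so $T_0=\tau$.

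The spine costs $m\tau$. The route through the $k$-th tooth costs
\[
ma_k+(a_k-t_k)\sigma(f_k)\geq ma_k+(a_k-t_k)\lambda_k=m\tau.
\]
By the continuity of $\sigma$, equality holds whenever $f_k>0$. There are no other routes from $x_0$ to $y$, so this profile is a Wardrop equilibrium. Its flow solves \eqref{eq:B} by Lemma \ref{lem:equiv}.
\end{proof}

\subsection{The level set inequality}\label{sec:level}

The shortcuts of the last agent must be expensive, so they must carry flow. These flows cannot simply be added, because one agent may visit many shortcuts. We use the multiplier to weigh the visits in such a way that each agent is counted at most once.

\begin{proof}[Proof of Lemma \ref{lem:level}]
Write $i=i[q]$ as in Lemma \ref{lem:equiv}. Fix a used route $\w^*$ of duration $T_0$, and let $y$ be its final node.

\textbf{Step 1: The schedule.} Let $t_1<\dots<t_K$ be the times $t<T_0$ at which $A_{t+1}>A_t$ along $\w^*$. Put $a_k:=A_{t_k}$ and $a_{K+1}:=T_0$. Then $a_1=A_0$ and $a_{k+1}=A_{t_k+1}$, so these numbers form a schedule by Lemma \ref{lem:short}.

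For each $k\leq K$ choose a shortcut $P_k$ of $\w^*$ at time $t_k$. It has $d_k:=a_k-t_k$ edges. The paths $P_k$ are disjoint. Since $A$ is non-decreasing along moving edges, any route, whatever its destination, meets them in non-decreasing order of $k$. Let
\[
B_k:=m(T_0-a_k),\qquad\text{so that}\qquad B_1>\dots>B_K>0,\qquad\lambda_k=B_k/d_k.
\]

\textbf{Step 2: The levels.} Add a constant to $u$ so that $u(y,\Omega)=mT_0$, and let $v(x,t):=u(x,t)-mt$. On moving edges we have $Dv\leq\eta$, with equality where $i>0$. Thus $v$ is non-decreasing along every used route. On the exit edges at $y$, equation \eqref{eq:B} gives $v(y,t)\geq m(T_0-t)$, with equality for $t=T_0$. Consequently $v\leq0$ along $\w^*$, and $P_k$ goes from a node where $v\leq0$ to a node where $v\geq B_k$.

For $e\in P_k$ define
\[
I_e:=(v(e^-),v(e^+)]\cap(0,B_k],
\]
which is empty if $v(e^+)\leq v(e^-)$. These intervals cover $(0,B_k]$. Their lengths satisfy $|I_e|\leq\eta(e)\leq\sigma(i(e))$, and therefore $\Phi(|I_e|)\leq i(e)|I_e|$. The function $\Phi$ is non-decreasing, since it is convex, non-negative, and zero at the origin. By Jensen's inequality,
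\begin{equation}\label{eq:lower}
\frac1{B_k}\sum_{e\in P_k}i(e)|I_e|\geq\frac{d_k}{B_k}\,\Phi\Big(\frac{B_k}{d_k}\Big)=\phi(\lambda_k).
\end{equation}

\textbf{Step 3: Each agent counts at most once.} For a used route $\w$ let
\[
S(\w):=\sum_{k=1}^K\frac1{B_k}\sum_{e\in\w\cap P_k}|I_e|.
\]
We claim that $S(\w)\leq1$. If $S(\w)>0$, let $\bar e\in P_l$ be the last edge of $\w$ that contributes to the sum. Since $I_{\bar e}\neq\emptyset$, we have $v(\bar e^-)<B_l$. As $v$ is non-decreasing along $\w$, the contributing intervals are pairwise disjoint and all lie in $(0,B_l]$. By Step 1, they come from indices $k\leq l$, for which $1/B_k\leq1/B_l$. This proves the claim.

Moreover, $S(\w^*)=0$, because $v\leq0$ along $\w^*$. Summing \eqref{eq:lower} over $k$, we conclude that
\[
\sum_{k=1}^K\phi(\lambda_k)\leq\sum_\w q(\w)S(\w)\leq1-q(\w^*)<1.\qedhere
\]
\end{proof}

\subsection{Explicit bounds}

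The next result does not need the convexity assumption. Let
\begin{equation}\label{eq:Y}
Y:=\inf_{0<s\leq1}\left(\frac{R\sigma(s)}m+\frac\kappa s\right).
\end{equation}

\begin{corollary}\label{cor:explicit}
Under \eqref{eq:local}, every solution of \eqref{eq:B} satisfies:
\begin{enumerate}
\item $T_0\leq R_0(1+\sigma(1)/m)$.
\item $T_0\leq R_0+2Y$.
\item If $\sigma(s)=c+\Lambda s^\beta$, with $c\geq0$ and $\Lambda,\beta>0$, and $X$ is given by \eqref{eq:X}, then
\[
T_0<R_0+(1+\beta)\frac{cR}m+X.
\]
\end{enumerate}
Conversely, let $R_0=R$. For every choice of $m,R,\kappa$, and $\sigma$, there is a solution on a comb with $T_0\geq(R+2Y)/13$. If $\sigma(s)=\Lambda s^\beta$, there is one with $T_0>R+X-2\kappa$.
\end{corollary}

\begin{proof}
For a schedule given by Lemma \ref{lem:level}, write $n_k:=T_0-a_k$, $r_k:=n_k-n_{k+1}$, and $d_k:=a_k-t_k$. Then
\[
T_0\leq R_0+n_1,\qquad n_{K+1}=0,\qquad 1\leq r_k\leq\kappa,\qquad d_k\leq R+1-r_k,\qquad\lambda_k=\frac{mn_k}{d_k}.
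\]
The three upper bounds are trivial if $K=0$, so we assume $K\geq1$.

For $(1)$, take $\phi=0$ on $(0,\sigma(1)]$ and $\phi=\infty$ elsewhere. Then $\lambda_1\leq\sigma(1)$, and it remains to note that $d_1\leq a_1\leq R_0$.

For $(2)$, fix $s\in(0,1]$ and take $\phi(\lambda)=s(1-\sigma(s)/\lambda)_+$. This is admissible because $\sigma^{-1}(\lambda)\geq s$ when $\lambda>\sigma(s)$. Let $J$ be the number of indices $k\leq K$ with $n_k\geq2R\sigma(s)/m$. Each of them has $\phi(\lambda_k)\geq s/2$, so $J<2/s$. Hence
\[
n_1\leq n_{J+1}+J\kappa\leq\frac{2R\sigma(s)}m+\frac{2\kappa}s.
\]

For $(3)$, take $\phi(\lambda)=\Lambda^{-1/\beta}(\lambda-c)_+^{1+1/\beta}/\lambda$, and let $z:=(1+\beta)cR/m$. By Bernoulli's inequality and $r_k^\beta d_k\leq Q$,
\[
\Lambda\phi(\lambda_k)^\beta=\lambda_k\Big(1-\frac c{\lambda_k}\Big)_+^{1+\beta}\geq\big(\lambda_k-(1+\beta)c\big)_+\geq\frac{m(n_k-z)_+}{d_k}\geq r_k^\beta\,\frac{m(n_k-z)_+}Q.
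\]
It follows that
\[
1>\sum_{k=1}^Kr_k\Big(\frac{m(n_k-z)_+}{Q\Lambda}\Big)^{1/\beta}\geq\int_0^{n_1}\Big(\frac{m(x-z)_+}{Q\Lambda}\Big)^{1/\beta}dx=\Big(\frac{(n_1-z)_+}X\Big)^{1+1/\beta}.
\]
Thus $n_1<z+X$.

For the converse statements, given $r\in\{1,\ldots,\kappa\}$ and $K\geq0$, consider the schedule $t_k=kr-1$, $a_k=R+(k-1)r$. Its duration is $\tau=R+Kr$, and its slopes are $mlr/(R+1-r)$ for $l=1,\ldots,K$. By Theorem \ref{thm:exact} it is enough to verify \eqref{eq:budget}, which is trivial if $K=0$.

For a general $\sigma$, take $r=\lceil\kappa/2\rceil$ and $K=(\lfloor Y/(3\kappa)\rfloor-1)_+$. If $K\geq1$, then $s=1/(K+1)$ satisfies $\kappa/s\leq Y/3$. By \eqref{eq:Y}, $R\sigma(s)/m\geq2Y/3\geq2K\kappa$. Since $R+1-r\geq R/2$, all slopes are at most $\sigma(s)$. So the sum in \eqref{eq:budget} is at most $Ks<1$. For every value of $K$ obtained in this way, $\tau\geq R$ and $\tau\geq R+Y/6-\kappa\geq Y/6$. Hence $13\tau\geq R+2Y$.

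For $\sigma(s)=\Lambda s^\beta$, take $r$ attaining the maximum in $Q$ and $K=(\lfloor X/r\rfloor-1)_+$. Then $\tau>R+X-2\kappa$. If $K\geq1$, then
\[
\sum_{k=1}^K\Big(\frac{\lambda_k}\Lambda\Big)^{1/\beta}=\sum_{l=1}^Kr\Big(\frac{mlr}{Q\Lambda}\Big)^{1/\beta}<\int_0^X\Big(\frac{mx}{Q\Lambda}\Big)^{1/\beta}dx=1,
\]
which gives \eqref{eq:budget}.
\end{proof}

\begin{remark}
Item $(1)$ contains \eqref{eq:CZ}. To improve it substantially, one needs both the growth of the cost and some geometric information beyond $R_0$. Indeed, if $\sigma\equiv M-m$ and $R_0=R$, the schedule above with $r=1$ realizes $T_0=\lfloor R_0M/m\rfloor$. If $\sigma$ is arbitrary and $R=\kappa$ is large, the schedule with $K=1$, $t_1=0$, and $a_1=R_0$ realizes every integer strictly between $R_0$ and $R_0(1+\sigma(1)/m)$.
\end{remark}

\section{Non-local costs}\label{sec:nonlocal}

With a non-local cost, an empty edge may be expensive. We now ask only that, when forward edges are expensive, the population as a whole is paying a corresponding excess.

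\begin{definition}[Controlled cost]
A cost is controlled by $\sigma$ if, for all $j\in[0,1]^E$, $t\geq1$, and $s\in(0,1]$,
\begin{equation}\label{eq:control}
\eta_e(j,t)\leq\sigma(1)\ \text{ for }e\in E^*,\qquad s\sum_{e\in E^*}\big(\eta_e(j,t)-\sigma(s)\big)_+\leq j\cdot\eta(j,t).
\end{equation}
\end{definition}

Recall that $g$ is monotone if $(g(j,t)-g(j',t))\cdot(j-j')\geq0$ for all $j,j',t$. Gradients of convex potentials are monotone.

\begin{lemma}\label{lem:classes}
The cost is controlled by $\sigma$ in each of the following cases:
\begin{enumerate}
\item It satisfies \eqref{eq:local}.
\item It is monotone, and $\eta_e(j,t)\leq\sigma(\max_fj_f)$ for all $e\in E^*$, $j$, and $t$.
\item It has the form $\eta(j,t)=\eta(0,t)+Bj$, where $\eta_e(0,t)\leq c$ on $E^*$, the matrix $B\neq0$ has non-negative entries, and $B_{ff}\geq b>0$ for every non-zero column $f$. Here $\sigma(s)=c+\Lambda s$, with
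\[
\Lambda\geq\max\Big\{\frac{\|B\|^2}{4b},\ \max_e\sum_fB_{ef}\Big\},
\]
and $\|B\|$ is the Euclidean operator norm.
\end{enumerate}
\end{lemma}

\begin{proof}
The first condition in \eqref{eq:control} is clear in all cases. Fix $j$, $t$, and $s$, omit $t$ from the notation, and let $F:=\{e\in E^*\ |\ \eta_e(j)>\sigma(s)\}$.

In case $(1)$ we have $j_e>s$ on $F$, and the claim follows.

In case $(2)$ take $j'=s\mathbf 1_F$. By monotonicity and $\eta\geq0$,
\[
s\sum_{e\in F}\eta_e(j)=j'\cdot\eta(j)\leq j\cdot\eta(j)+j'\cdot\eta(j')-j\cdot\eta(j')\leq j\cdot\eta(j)+s|F|\sigma(s).
\]

In case $(3)$ we use $s(z-\Lambda s)_+\leq z^2/(4\Lambda)$. It bounds the left-hand side of the second condition by $|Bj|^2/(4\Lambda)$. Summing only over the non-zero columns $f$, we have
\[
|Bj|^2\leq\|B\|^2\sum_fj_f^2\leq\frac{\|B\|^2}b\,j\cdot Bj\leq4\Lambda\,j\cdot\eta(j).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:nonlocal}
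Let $g$ be controlled by $\sigma$. Assume that $\sigma(2s)\leq\delta\sigma(s)$ for $0<s\leq1/2$ and some $\delta\geq1$. Then every Wardrop equilibrium satisfies
\[
T_0\leq R\log_2(4R/\kappa)+9\delta Y,
\]
with $Y$ as in \eqref{eq:Y}. In particular, if $\sigma(s)=c+\Lambda s^\beta$, then
\[
T_0\leq R\log_2(4R/\kappa)+9\cdot2^\beta\left(\kappa+\frac{cR}m+2\Big(\frac{\kappa^\beta R\Lambda}m\Big)^{\frac1{1+\beta}}\right).
\]
\end{theorem}

By Corollary \ref{cor:explicit}, the first bound is optimal up to a factor depending only on $\delta$ and the additive term $R\log_2(R/\kappa)$. That term vanishes for the class of all directed graphs, where $\kappa=R$. The proof follows from the estimate in the next section.

\subsection{The energy estimate}

Fix a Wardrop equilibrium $q$. For a used route $\w$ with edges $e_1,\ldots,e_\tau$, and for $t<\tau$, let
\[
w_\w(t):=\sum_{r=t+1}^\tau\eta(e_r,r)+m(\tau-A_t).
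\]
This is the cost that remains to be paid, minus $m\,d(x_t,x_\tau)$. Set $w_\w(t):=0$ for $t\geq\tau$. By Lemma \ref{lem:short}, $w_\w$ is non-negative and non-increasing. Define
\[
W(t):=\max_{q(\w)>0}w_\w(t),\qquad\cE(t):=\sum_{r=t+1}^T\sum_{e\in E}i(e,r)\eta(e,r),
\]
and let $\rho(t)\leq1$ be the probability of the routes with duration larger than $t$.

\begin{lemma}[Energy estimate]\label{lem:energy}
Let $g$ be controlled by $\sigma$. For integers $t\geq0$ and $K\geq1$, and for $s\in(0,1]$,
\begin{gather}
W(0)\leq R\sigma(1),\qquad\cE(t)\leq\rho(t)W(t),\qquad T_0\leq t+R+\frac{W(t)}m,\label{eq:basic}\\
W\big(t+R+(K-1)\kappa\big)\leq R\sigma(s)+\frac{\cE(t)}{Ks}.\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
Let $\w$ be a used route and let $P$ be a shortcut of $\w$ at time $t$. Following $P$ cannot be cheaper than continuing along $\w$. Subtracting $m(A_t-t)$ from both costs, we get
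\begin{equation}\label{eq:dev}
w_\w(t)\leq\sum_{e\in P}\eta(e).
\end{equation}
This gives the first inequality in \eqref{eq:basic}. The second follows from $\cE(t)\leq\sum_\w q(\w)w_\w(t)$. For the third, a used route of duration $T_0>t$ has $w_\w(t)\geq m(T_0-t-R)$.

Let now $t':=t+R+(K-1)\kappa$, and let $\w$ be a used route of duration larger than $t'$. By Lemma \ref{lem:short},
\[
A_{t'}-A_t\geq t'-(t+R)=(K-1)\kappa,
\]
and each increment of $A$ along $\w$ is at most $\kappa$. Hence $A_t,\ldots,A_{t'}$ take at least $K$ different values. So $\w$ has $K$ disjoint shortcuts $P_1,\ldots,P_K$ starting at times in $[t,t']$. By \eqref{eq:dev} and the monotonicity of $w_\w$,
\[
Kw_\w(t')\leq\sum_{k=1}^K\sum_{e\in P_k}\eta(e)\leq KR\sigma(s)+\sum_{r=t+1}^T\sum_{e\in E^*}\big(\eta(e,r)-\sigma(s)\big)_+.
\]
By \eqref{eq:control}, the last sum is at most $\cE(t)/s$. This proves \eqref{eq:step}.
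\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlocal}]
Let $t_0:=0$ and $t_l:=t_{l-1}+R+(K_l-1)\kappa$, where $K_l:=\lceil2^{l+1}\delta\rceil$. We claim that $W(t_l)\leq2R\sigma(2^{-l})$. For $l=0$ this follows from \eqref{eq:basic}. If it holds for $l-1$, then $\cE(t_{l-1})\leq2R\delta\sigma(2^{-l})$. Thus \eqref{eq:step}, with $s=2^{-l}$ and $K=K_l$, gives the claim for $l$.

We have $t_l\leq lR+4\delta\kappa2^l$. Given $s\in(0,1]$, choose $l\geq0$ such that $2^{-l}\leq s<2^{1-l}$. By \eqref{eq:basic},
\[
T_0\leq t_l+R+\frac{W(t_l)}m\leq R\log_2\frac4s+\frac{8\delta\kappa}s+\frac{2R\sigma(s)}m.
\]
Since $\log_2x\leq x$, we have $R\log_2(4/s)\leq R\log_2(4R/\kappa)+\kappa/s$. Taking the infimum over $s$ proves the first bound. For the second, take $\delta=2^\beta$ and $s=\min\{1,(\kappa m/(R\Lambda))^{1/(1+\beta)}\}$ in \eqref{eq:Y}.
\end{proof}

\subsection{Congested loops}

So far we have only used that $\rho\leq1$. If the agents cannot wait without congesting each other, then the energy also controls $\rho$.

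\begin{theorem}\label{thm:loops}
Let $\alpha,\beta,b,\Lambda>0$, $c\geq0$, and $m\leq1/16$. Let $g$ be controlled by $\sigma(s)=c+\Lambda s^\beta$. Suppose that $F\subseteq E$ contains an edge of every loop of $G$, and that
\[
\eta_e(j,t)\geq bj_e^\alpha\qquad\text{for all }e\in F,\ j\in[0,1]^E,\ t\geq1.
\]
Then every Wardrop equilibrium satisfies
\[
T_0\leq C\Big(\frac cm+\Theta(m)\Big),
\]
where $\Theta$ is given by \eqref{eq:Theta} and $C$ depends only on $|N|,\alpha,\beta,b$, and $\Lambda$.
\end{theorem}

\begin{proof}
Take $R=\kappa=|N|$. All constants below depend only on the quantities listed in the statement. We may assume that $T_0\geq8R(1+c/m)$. In particular $G$ has a loop, so $F\neq\emptyset$. By \eqref{eq:basic},
\begin{equation}\label{eq:absorb}
W(t)\geq mT_0/4\geq2Rc\qquad\text{for }t\leq T_0/2.
\end{equation}

Let $t\geq0$ and $n\geq R$ be integers with $t+n\leq T_0/2$. We apply \eqref{eq:step} with $K=\lfloor n/R\rfloor\geq n/(2R)$ and obtain
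\[
W(t+n)\leq Rc+R\Lambda s^\beta+\frac{2R\,\cE(t)}{ns}.
\]
This also holds for $s>1$, since $W\leq R(c+\Lambda)$. We minimize over $s>0$ and absorb $Rc$ by means of \eqref{eq:absorb}. The result is
\begin{equation}\label{eq:W}
mT_0/4\leq W(t+n)\leq C\big(\cE(t)/n\big)^{\frac\beta{1+\beta}}.
\end{equation}
The same absorption gives $\cE(0)\leq W(0)\leq2R\Lambda$.

Any $R$ consecutive edges of a route contain a loop, and hence an edge of $F$. Therefore
\[
\sum_{r=t+1}^{t+n}\sum_{e\in F}i(e,r)\geq\frac n{2R}\,\rho(t+n).
\]
By the lower bound on the cost and Jensen's inequality,
\begin{equation}\label{eq:rho}
\cE(t)\geq b\sum_{r=t+1}^{t+n}\sum_{e\in F}i(e,r)^{1+\alpha}\geq bn|F|\Big(\frac{\rho(t+n)}{2R|F|}\Big)^{1+\alpha}.
\end{equation}
Let $\theta:=\frac1{1+\alpha}+\frac\beta{1+\beta}$. From \eqref{eq:W}, \eqref{eq:rho}, and $\cE\leq\rho W$, there is a constant $C_1$ such that, for all $t$ and $n$ as above,
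\begin{equation}\label{eq:iter}
\cE(0)\leq C_1,\qquad\cE(t+n)\leq C_1\Big(\frac{\cE(t)}n\Big)^\theta,\qquad(mT_0)^{1+1/\beta}\leq C_1\frac{\cE(t)}n.
\end{equation}

\textbf{Case 1:} $\alpha>\beta$. Then $\theta<1$. Let $p:=\theta/(1-\theta)$, so that $(p+1)\theta=p$. Choose $C_2\geq C_1R^p$ with $C_2^{1-\theta}\geq2^pC_1$. Using \eqref{eq:iter} with $n=t$, we get by induction that $\cE(t)\leq C_2t^{-p}$ for all $t=2^lR\leq T_0/2$. One of these times lies in $(T_0/8,T_0/4]$. For that time, the last inequality in \eqref{eq:iter} with $n=t$ gives
\[
(mT_0)^{1+1/\beta}\leq CT_0^{-p-1},\qquad\text{where}\qquad p+1=\frac{(1+\alpha)(1+\beta)}{\alpha-\beta}.
\]
Solving for $T_0$ yields $T_0\leq C\Theta(m)$.

\textbf{Case 2:} $\alpha\leq\beta$. Then $\theta\geq1$. Fix $n\geq R$, depending only on $R$, $C_1$, and $\theta$, such that $C_1n^{-\theta}\leq1/2$ and $C_1(C_1/n)^\theta\leq1/2$. We may assume that $T_0\geq4n$. By \eqref{eq:iter},
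\[
\cE(n)\leq\tfrac12,\qquad\cE((l+1)n)\leq\tfrac12\cE(ln)^\theta\quad\text{whenever }(l+1)n\leq T_0/2.
\]
Let $l:=\lfloor T_0/(2n)\rfloor-1\geq1$. Then $\cE(ln)\leq2^{-l}$ if $\alpha=\beta$, and $\cE(ln)\leq2^{-\theta^{l-1}}$ with $\theta>1$ if $\alpha<\beta$. On the other hand, \eqref{eq:iter} gives $m^{1+1/\beta}\leq C_1\cE(ln)$. In both situations $l\leq C\Theta(m)$. Since $T_0<2n(l+2)$, the proof is complete.
\end{proof}

\begin{corollary}[Large demand]
Fix $G$, $\beta>0$, and numbers $c_e>0$ and $b_e\geq0$. For a total demand $V$, consider the cost $g_e(j)=c_e+b_e(Vj_e)^\beta$. As $V\to\infty$, every Wardrop equilibrium satisfies $T_0=O(V^{\beta/(1+\beta)})$. If every loop has an edge with $b_e>0$, then $T_0=O(\log V)$. Both bounds are uniform in $\mu$, $\nu$, and $T$.
\end{corollary}

\begin{proof}
Dividing the cost by $V^\beta$ does not change the equilibria. The new cost satisfies \eqref{eq:local} with $m=V^{-\beta}\min_ec_e$ and $\sigma(s)=c+\Lambda s^\beta$, where $c=V^{-\beta}\max_ec_e$ and $\Lambda=1+\max_eb_e$. The ratio $c/m$ does not depend on $V$. By Lemma \ref{lem:classes} we can apply Theorem \ref{thm:nonlocal}, and Theorem \ref{thm:loops} with $\alpha=\beta$.
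\end{proof}

\section{Analysis of some examples}\label{sec:examples}

In this section we abbreviate the edge $(x,y)$ as $xy$. All the examples have $R_0=R=\kappa=1$.

\subsection{One road}

Following \cite[Section 5.1]{CZ}, let $N=\{a,b\}$ and $E=\{aa,ab\}$, and send one unit of mass from $a$ to $b$. Consider the cost
\[
g_{aa}(j)=m+j_{aa}^\alpha,\qquad g_{ab}(j)=m+j_{ab}^\beta,\qquad m\leq1/16.
\]
It has a convex potential, and minimizing the Beckmann functional gives an equilibrium for each horizon \cite[Theorem 2.10]{CZ}. Since $E^*=\{ab\}$, Theorem \ref{thm:loops} applies with $c=0$ and $F=\{aa\}$. In particular $T_0<T$ for large $T$. We show that none of its three rates can be improved.

\begin{lemma}
In this example, every equilibrium with $T_0<T$ satisfies $T_0\geq\Theta(m)/C$, where $C$ depends only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Let $j_0:=1$, $j_t:=i(aa,t)$, and $f_t:=i(ab,t)=j_{t-1}-j_t$. Then $j_{T_0}=f_{T_0+1}=0$. For $1\leq t\leq T_0$ we have
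\begin{equation}\label{eq:road}
f_t^\beta\leq m+j_t^\alpha+f_{t+1}^\beta.
\end{equation}
This is trivial if $f_t=0$. Otherwise it says that crossing at step $t$ is not more expensive than crossing at step $t+1$.

Assume that $\alpha>\beta$. Let $t^*\geq1$ be the first time with $j_{t^*}^\alpha\leq m$. Summing \eqref{eq:road} gives $f_t^\beta\leq2mT_0$ for $t\geq t^*$. Hence
\[
m^{1/\alpha}<j_{t^*-1}=\sum_{t=t^*}^{T_0}f_t\leq T_0(2mT_0)^{1/\beta},
\]
which is the desired bound.

Assume that $\alpha\leq\beta$, and let $z_t:=\max\{j_t,m^{1/\alpha}\}\leq1$. Since $f_{t+1}\leq j_t$, inequality \eqref{eq:road} gives $f_t^\beta\leq3z_t^\alpha$. Thus $z_{t-1}\leq(1+3^{1/\beta})z_t^{\alpha/\beta}$. The numbers $\ell_t:=-\log z_t$ therefore satisfy
\[
\ell_0=0,\qquad\ell_t\leq\frac\beta\alpha(\ell_{t-1}+C),\qquad\ell_{T_0}=\frac1\alpha\log\frac1m.
\]
So $\log(1/m)\leq CT_0$ if $\alpha=\beta$, and $\log(1/m)\leq C(\beta/\alpha)^{T_0}$ if $\alpha<\beta$.
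\end{proof}

\subsection{Two crossing roads}

The model in \cite[Section 5.2]{CZ} consists of two copies of the previous graph. Waiting costs $\varepsilon>0$, and for some $\gamma\geq0$
\[
g_{a_1b_1}(j)=j_{a_1b_1}+\gamma j_{a_2b_2},\qquad g_{a_2b_2}(j)=j_{a_2b_2}+\gamma j_{a_1b_1}.
\]
Every agent crosses exactly one of these two edges. Hence adding $\varepsilon$ to both costs does not change the equilibria. Lemma \ref{lem:classes}(3) then applies with $m=\varepsilon$, $c=0$, and $\Lambda=(1+\gamma)^2$. Theorem \ref{thm:nonlocal} gives
\[
T_0\leq20+36(1+\gamma)\varepsilon^{-1/2}.
\]
This holds for every equilibrium, including in the range $\gamma>1$ where the potential is not convex.

\subsection{A non-convex potential}

Finally, we show that monotonicity in Lemma \ref{lem:classes}(2) cannot be replaced by the existence of a potential. Let $N=\{a,a',b\}$ and $E=\{aa,aa',a'a',ab,a'b\}$, and send one unit of mass from $a$ to $b$. Given an integer $\tau\geq2$, let $m=1/(2\tau)$ and
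\[
H(j):=m\sum_{e\in E}j_e+m(j_{aa'}+j_{a'a'})+j_{aa}(j_{ab}+j_{a'b}).
\]
The cost $g=\nabla H$ is given by
\[
g_{aa}=m+j_{ab}+j_{a'b},\qquad g_{aa'}=g_{a'a'}=2m,\qquad g_{ab}=g_{a'b}=m+j_{aa}.
\]
On $E^*=\{ab,a'b\}$ it satisfies the growth condition of Lemma \ref{lem:classes}(2) with $\sigma(s)=s$.

Define a flow for $1\leq t<\tau$ by
\[
i(aa,t)=1-2mt,\qquad i(ab,t)=i(aa',t)=m,\qquad i(a'a',t)=m(t-1),
\]
and set $i(ab,\tau)=2m$ and $i(a'b,\tau)=m(\tau-1)$. All other moving edges carry no flow, and the mass exits as soon as it reaches $b$. This flow has the required divergence.

Before step $\tau$, each edge outside $E^*$ costs $2m$. Hence every route that reaches $b$ at a time $t\leq\tau$ costs
\[
2m(t-1)+m+(1-2mt)=1-m.
\]
Any later route costs at least $2m(\tau-1)+2m=1$. By Lemma \ref{lem:equiv}, $i$ solves \eqref{eq:B} for every horizon $T\geq\tau$. Its extinction time is $T_0=1/(2m)$, whereas Theorem \ref{thm:nonlocal} gives $O(m^{-1/2})$ for monotone costs with the same growth.

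\end{document}
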